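\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Yset}{\mathsf{Y}}
\newcommand{\Ysigma}{\mathcal{Y}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A factorization proof of the variance inequality\\
for U-statistics of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the variance inequality of Fort, Moulines, Priouret
and Vandekerkhove for canonical U-statistics of an ergodic Markov chain with
arbitrary initial distribution. Each term of the second moment is bounded by a
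product, so that the sum factorizes and the indices need not be classified
according to their gaps. The resulting inequality is stronger than the original
one. We also deduce the bound for unbounded kernels and the strong law of large
numbers.
\end{abstract}

\section{Introduction}

Consider a Markov chain $(Y_n)_{n\ge0}$ on a measurable space $(\Yset,\Ysigma)$
and a measurable symmetric kernel $h:\Yset^m\to\mathbb{R}$, $m\ge1$. For a set
of times $I=\{i_1<\dots<i_m\}$, write $Y_I=(Y_{i_1},\dots,Y_{i_m})$. We study
the second moment of the U-statistic
\[
U_{n,m}(h)=\binom nm^{-1}\sum_{I\subset\{1,\dots,n\},\ |I|=m}h(Y_I),
\qquad n\ge m .
\]

For stationary absolutely regular sequences, bounds on this moment go back to
\citet{yoshihara}; \citet[Lemma~3]{arcones} treats bounded canonical kernels of
any degree. \citet[Theorem~2.1]{fmpv} proved an inequality with explicit
constants for non-stationary Markov chains, and
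\citet[Proposition~5.2]{giraudo} recently extended Arcones' bound to increments
of U-statistics. The last three papers follow the same scheme. The square is
expanded and the $2m$ times in each term are sorted. A most isolated time is
selected by a max--min rule on the gaps. The law of the sample is compared with
a law made of independent blocks, with separate cases according to the position
of the selected time. Finally, the tuples with a given value of the max--min
are counted.

In this note we prove the theorem of \citet{fmpv} without selecting a time. We
keep from the above works the expansion of the square and the observation,
applied to the times of odd rank, that one isolated time makes a term small.
This gives $m$ bounds for each term, and we multiply them. Once the times of
even rank are fixed, each time of odd rank occurs in only one factor, so the
sum over these times is a product of one-dimensional sums. The max--min index,
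the count of its level sets and the case distinctions are no longer needed. The
$m$ bounds themselves come from one operation, which is to replace a transition
kernel by the stationary distribution. Bounding a minimum by a geometric mean
is a classical device, familiar for instance from cumulant estimates for mixing
sequences \citep{saulis}.

\section*{Notations}

The chain has transition kernel $P$, with iterates $P^k$ and
$P^0(y,\cdot)=\delta_y$. When $Y_0$ has law $\mu$, we write $\PP_\mu$ and
$\PE_\mu$ for probability and expectation, and
$\|Z\|_{\mu,2}=(\PE_\mu[Z^2])^{1/2}$. The supremum norm of $f$ is $|f|_\infty$.
For a finite signed measure $\xi$, we set $\xi(f)=\int f\,\rmd\xi$ and
$\tv{\xi}=\sup_{|f|_\infty\le1}|\xi(f)|$. All functions are measurable.

\section{Main Results}

We work under the two assumptions of \citet{fmpv}.
\begin{itemize}
\item[\textbf{A1}] $P$ is positive Harris recurrent, with stationary
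distribution $\pi$. There are a function $V:\Yset\to[1,\infty)$ with
$\pi(V)<\infty$ and a non-increasing sequence $\rho(k)\to0$ such that, for all
$k\ge0$ and all probability measures $\mu,\mu'$,
\begin{equation}\label{eq:ergodic}
\tv{\mu P^k-\mu'P^k}\le\rho(k)\,[\mu(V)+\mu'(V)] .
\end{equation}
\item[\textbf{A2}] The symmetric kernel $h$ is $\pi$-canonical: for all
$y_1,\dots,y_{m-1}$, the integral $\int\pi(\rmd y)\,h(y_1,\dots,y_{m-1},y)$
exists and equals $0$.
\end{itemize}
The initial distribution enters the bounds through
$M(\mu,V)=\sup_{k\ge0}\mu P^k(V)$. The following theorem is proved in
Section~\ref{sec:variance}.

\begin{theo}\label{theo:variance}
Under \textbf{A1} and \textbf{A2}, let $h$ be bounded. For every initial
distribution $\mu$ and every $n\ge m$,
\begin{equation}\label{eq:new}
\|U_{n,m}(h)\|_{\mu,2}^2\le
2^{m+1}\binom{2m}{m}\binom nm^{-1}M(\mu,V)\,|h|_\infty^2
\Big(\sum_{k=0}^n\rho(k)^{1/m}\Big)^m .
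\end{equation}
In particular,
\begin{equation}\label{eq:old}
\|U_{n,m}(h)\|_{\mu,2}\le
\frac{1}{\sqrt{2\cdot m!}}\;C_{n,m}\sqrt{M(\mu,V)}\,|h|_\infty\,n^{-m/2},
\end{equation}
where
\[
C_{n,m}=2^{m/2+1}\sqrt{(2m)!}\,
\Big(\sum_{k=0}^n(k+1)^m\rho(k)\Big)^{1/2}\frac{n^m}{\binom nm}.
\]
\end{theo}

\begin{rem}
Theorem~2.1 of \citet{fmpv} is \eqref{eq:old} without the factor
$1/\sqrt{2\cdot m!}$. It also follows if total variation is normalized as a
supremum over sets: one then replaces $\rho$ by $2\rho$, and this factor
absorbs the resulting $\sqrt2$.
\end{rem}

\begin{rem}
For $\rho(k)=C\varrho^k$ with $\varrho\in(0,1)$, the last factor of
\eqref{eq:new} is at most $C(1-\varrho^{1/m})^{-m}$. For $\rho(k)=C(k+1)^{-r}$,
\eqref{eq:new} gives a second moment $O(n^{-m})$ when $r>m$, whereas
\eqref{eq:old} requires $r>m+1$. The range $r>m$ is the one obtained by
\citet{arcones} for stationary sequences.
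\end{rem}

The same argument covers the unbounded kernels considered in
\citet[Corollary~2.3]{fmpv}.

\begin{coro}\label{coro:unbounded}
Under \textbf{A1} and \textbf{A2}, suppose that
$|h(y_1,\dots,y_m)|\le B\sum_{i=1}^mV(y_i)^{1/(2p+2)}$ for some $p>0$ and
$B<\infty$. Then \eqref{eq:new} and \eqref{eq:old} hold with $mB$ in place of
$|h|_\infty$ and $\rho^{p/(p+1)}$ in place of $\rho$.
\end{coro}

As an application, we recover in Section~\ref{sec:slln} the strong law of
\citet[Theorem~2.4]{fmpv}, which corresponds to $r>1$ and $\delta>1$ below.

\begin{theo}\label{theo:slln}
Suppose that \textbf{A1} holds and that $\rho(n)=O(n^{-r})$, where $r>0$. Let
$h$ be a symmetric kernel such that, for some $\delta>0$ and $C<\infty$,
\begin{equation}\label{eq:moment}
|h(y)|\,(\log^+|h(y)|)^{\delta}\le C\sum_{i=1}^mV(y_i),
\qquad y=(y_1,\dots,y_m)\in\Yset^m .
\end{equation}
If $M(\mu,V)<\infty$, then $U_{n,m}(h)\to\pi^{\otimes m}(h)$, both
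$\PP_\mu$-almost surely and in $L^1(\PP_\mu)$.
\end{theo}

\section{Proof of Theorem~\ref{theo:variance} and
Corollary~\ref{coro:unbounded}}\label{sec:variance}

Write $M=M(\mu,V)$, which we may suppose finite. For every $c>0$,
\eqref{eq:ergodic} gives $\pi(V\wedge c)=\lim_k\mu P^k(V\wedge c)\le M$. Hence
$\pi(V)\le M$.

\begin{lemma}\label{lem:gap}
Suppose that \textbf{A1} holds. Let $0=i_0\le i_1\le\dots\le i_d$ and
$1\le j<d$. Let $f:\Yset^d\to\mathbb{R}$ be bounded, with
$\int\pi(\rmd y_j)f(y_1,\dots,y_d)=0$ for all values of the other variables.
Then
\[
\big|\PE_\mu[f(Y_{i_1},\dots,Y_{i_d})]\big|
\le2M|f|_\infty\,\big[\rho(i_j-i_{j-1})+\rho(i_{j+1}-i_j)\big].
\]
\end{lemma}

\begin{proof}
With $k_q=i_q-i_{q-1}$, the expectation equals
\begin{equation}\label{eq:integral}
\int\mu(\rmd y_0)\,P^{k_1}(y_0,\rmd y_1)\cdots P^{k_d}(y_{d-1},\rmd y_d)\,
f(y_1,\dots,y_d).
\end{equation}
Replace $P^{k_q}(y_{q-1},\rmd y_q)$ by $\pi(\rmd y_q)$, first for $q=j+1$ and
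then for $q=j$. At each step, integrating out the variables after $y_q$ leaves
a function of $y_1,\dots,y_q$ bounded by $|f|_\infty$. The kernels before the
$q$th one are still unchanged, so $y_{q-1}$ has law $\mu P^{i_{q-1}}$. By
\eqref{eq:ergodic} applied to $\delta_{y_{q-1}}$ and $\pi$, the step changes
the integral by at most
\[
|f|_\infty\,\rho(k_q)\,\big[\mu P^{i_{q-1}}(V)+\pi(V)\big]
\le2M|f|_\infty\,\rho(k_q).
\]
After both steps, $y_j$ occurs only in $\pi(\rmd y_j)$ and in $f$, so the
integral is $0$ by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:variance}]
Let $I,J$ be subsets of $\{1,\dots,n\}$ of size $m$. Merge them, keeping
repetitions, into a list
\[
s_1\le t_1\le s_2\le t_2\le\dots\le s_m\le t_m ,
\]
and put $t_0=0$. No time occurs three times, so $t_1<\dots<t_m$. The pair
$(I,J)$ is determined by the list and by the $m$ positions that $I$ occupies,
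so each list comes from at most $\binom{2m}{m}$ pairs.

We have $h(Y_I)h(Y_J)=f(Y_{s_1},Y_{t_1},\dots,Y_{s_m},Y_{t_m})$, where $f$ is
the product of two copies of $h$ acting on complementary sets of coordinates of
$\Yset^{2m}$. By \textbf{A2}, $f$ has $\pi$-integral zero in each variable.
Lemma~\ref{lem:gap}, which allows equal times, gives for every
$\ell\in\{1,\dots,m\}$
\begin{equation}\label{eq:each}
\big|\PE_\mu[h(Y_I)h(Y_J)]\big|
\le2M|h|_\infty^2\,\big[\rho(s_\ell-t_{\ell-1})+\rho(t_\ell-s_\ell)\big].
\end{equation}
Set $w=\rho^{1/m}$. Taking the geometric mean of these $m$ inequalities and
using $(a+b)^{1/m}\le a^{1/m}+b^{1/m}$, we get
\[
\big|\PE_\mu[h(Y_I)h(Y_J)]\big|
\le2M|h|_\infty^2\prod_{\ell=1}^m
\big[w(s_\ell-t_{\ell-1})+w(t_\ell-s_\ell)\big].
\]
The time $s_\ell$ lies in $[t_{\ell-1},t_\ell]$ and occurs only in the $\ell$th
factor. Summing over $I$ and $J$ therefore yields
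\[
\binom nm^2\|U_{n,m}(h)\|_{\mu,2}^2
\le2M|h|_\infty^2\binom{2m}{m}
\sum_{1\le t_1<\dots<t_m\le n}\ \prod_{\ell=1}^m\
\sum_{s=t_{\ell-1}}^{t_\ell}\big[w(s-t_{\ell-1})+w(t_\ell-s)\big].
\]
Each inner sum is at most $2\sum_{k=0}^nw(k)$, and the outer sum has
$\binom nm$ terms. This proves \eqref{eq:new}.

It remains to compare the constants. Let $R=\sum_{k=0}^n(k+1)^m\rho(k)$. For
$m\ge2$, H\"older's inequality and the bound
$\sum_{k\ge1}k^{-m/(m-1)}\le1+\int_1^\infty x^{-m/(m-1)}\,\rmd x=m$ give
\[
\Big(\sum_{k=0}^nw(k)\Big)^m
\le R\,\Big(\sum_{k=0}^n(k+1)^{-m/(m-1)}\Big)^{m-1}
\le m^{m-1}R\le(m!)^2R ,
\]
since $(m!)^2=\prod_{i=1}^mi(m+1-i)\ge m^m$. For $m=1$, the first and last
members are equal. Inserting this in \eqref{eq:new} and using
$\binom nm\le n^m/m!$, we obtain
\[
\|U_{n,m}(h)\|_{\mu,2}^2
\le2^{m+1}(2m)!\,R\,M|h|_\infty^2\,\frac{n^m}{m!}\binom nm^{-2},
\]
which is the square of \eqref{eq:old}.
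\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:unbounded}]
Fix $I$, $J$ and $\ell$, and let $f$ be as above. Let $\xi$ and $\xi'$ be the
laws of $(y_1,\dots,y_{2m})$ in \eqref{eq:integral} before and after the two
replacements, with $j=2\ell-1$. The estimate of the effect of a replacement
holds for any bounded integrand, so $\tv{\xi-\xi'}\le2M\eta$, where
$\eta=\rho(s_\ell-t_{\ell-1})+\rho(t_\ell-s_\ell)$. By the inequality
$2ab\le a^2+b^2$ and convexity,
\[
|f(y_1,\dots,y_{2m})|^{p+1}\le(mB)^{2p+2}\,\frac1{2m}\sum_{i=1}^{2m}V(y_i).
\]
Every one-dimensional marginal of $\xi$ or $\xi'$ is $\pi$ or some $\mu P^k$.
Hence $(\xi+\xi')(|f|^{p+1})\le2M(mB)^{2p+2}$, and Fubini's theorem still gives
$\xi'(f)=0$. H\"older's inequality for the measure $|\xi-\xi'|\le\xi+\xi'$
yields
\[
|\xi(f)|\le\big[2M(mB)^{2p+2}\big]^{1/(p+1)}(2M\eta)^{p/(p+1)}
=2M(mB)^2\eta^{p/(p+1)} .
\]
As $x\mapsto x^{p/(p+1)}$ is subadditive, \eqref{eq:each} holds with $mB$ and
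$\rho^{p/(p+1)}$ in place of $|h|_\infty$ and $\rho$. The rest of the proof is
unchanged.
\end{proof}

\section{Proof of Theorem~\ref{theo:slln}}\label{sec:slln}

We may take $r<1$. Let $g$ be a bounded symmetric $\pi$-canonical kernel of
degree $c\ge1$. By \eqref{eq:new}, $\|U_{n,c}(g)\|_{\mu,2}^2=O(n^{-r})$. Choose
an integer $q>1/r$ and put $n_j=j^q$. The second moments are summable along
$(n_j)$, so $U_{n_j,c}(g)\to0$ almost surely. For $n_j\le n<n_{j+1}$,
\[
|U_{n,c}(g)|\le|U_{n_j,c}(g)|
+|g|_\infty\left[1-\binom{n_j}{c}\binom{n_{j+1}}{c}^{-1}\right],
\]
and therefore $U_{n,c}(g)\to0$ almost surely.

If $h$ is bounded, Hoeffding's decomposition \citep[p.~178]{serfling} reads
\[
U_{n,m}(h)=\pi^{\otimes m}(h)+\sum_{c=1}^m\binom mcU_{n,c}(g_c),
\]
where
$g_c(y_1,\dots,y_c)=[(\delta_{y_1}-\pi)\otimes\dots\otimes(\delta_{y_c}-\pi)
\otimes\pi^{\otimes(m-c)}](h)$ is bounded, symmetric and $\pi$-canonical. This
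gives almost sure convergence for bounded $h$, and convergence in $L^1$ follows
by domination.

For general $h$, we truncate at a fixed level and control the remainder by the
ergodic theorem, in the manner of \citet{aaronson}. For $\tau>1$, let
$h_\tau=h\,\mathbf{1}_{\{|h|\le\tau\}}$ and
$\varepsilon_\tau=C(\log\tau)^{-\delta}$. By \eqref{eq:moment},
$|h-h_\tau|(y)\le\varepsilon_\tau\sum_iV(y_i)$. Thus $h$ is
$\pi^{\otimes m}$-integrable, and
\[
|U_{n,m}(h)-\pi^{\otimes m}(h)|
\le|U_{n,m}(h_\tau)-\pi^{\otimes m}(h_\tau)|
+m\varepsilon_\tau\Big[\frac1n\sum_{i=1}^nV(Y_i)+\pi(V)\Big].
\]
For a positive Harris chain, the averages of a $\pi$-integrable function
converge almost surely to its $\pi$-integral, whatever the initial law
\citep[Theorem~17.1.7]{meyn}. So the bracket tends to $2\pi(V)\le2M$ almost
surely. Its expectation is also at most $2M$. The upper limit of the left-hand
side is thus at most $2mM\varepsilon_\tau$ almost surely, and the same bound
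holds for the upper limit of its expectation. Letting $\tau\to\infty$ along the
integers completes the proof. \qed

\end{document}
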